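# Proving Monotonicity is Exponentially Harder than Testing It

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst runs a property tester on a huge function, and wants to convince a verifier that can afford far fewer queries. How much more must the analyst read in order to *prove* what it has already *tested*? For distributions, Herman and Rothblum showed that a polynomial overhead can be unavoidable. For objects accessed by queries the picture has looked brighter, since several natural properties have proofs that cost little more than a test.

We show that in the query model the overhead can be exponential, and that this happens for one of the most studied problems in property testing. Consider interactive proofs for monotonicity of a Boolean function on $\{0,1\}^d$, in which the verifier makes $s$ queries and the honest prover makes $t$ queries. We prove that the optimal tradeoff is
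$$s\cdot\log t=\widetilde\Theta(\sqrt d).$$
Thus $\widetilde O(\sqrt d)$ queries suffice for testing, but convincing a verifier that makes $d^{0.49}$ queries takes $2^{d^{\Omega(1)}}$. For monotonicity of real-valued functions, and for the Lipschitz property of three-valued functions, the optimal tradeoff is $s\cdot\log t=\widetilde\Theta(d)$.

The lower bounds allow adaptive queries, two-sided error, private coins, and unlimited rounds, communication and running time.

## 1 Introduction

In an *interactive proof of proximity* [EKR04, RVW13], a verifier with query access to a long input talks to an untrusted prover. It should accept inputs that have a given property, and reject inputs that are far from it. If only the verifier's queries are counted, every property is easy: the prover sends the input, and the verifier checks a few random locations. But this prover reads everything, which defeats the purpose when the property has a fast tester.

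Amir, Goldreich and Rothblum [AGR25] therefore asked for *doubly-sublinear* proofs, whose verifier makes significantly fewer queries than a tester, and whose honest prover makes not many more. They constructed such proofs for several properties of strings. Herman and Rothblum [HR25] then found an obstacle for distributions. Uniformity over an unknown subset of $[N]$ can be tested with $O(N^{2/3})$ samples, yet any verifier that beats the tester forces the prover to draw $\Omega(N)$ samples. They viewed this as a sharp contrast between distributions and strings.

There is good reason to expect such a contrast. The argument of [HR25] runs the honest prover on a fabricated sample, and the verifier cannot check where a sample came from. An answer to a query can be checked. Moreover, a prover with queries can explore adaptively, and can lead the verifier to the few locations that matter. Is this enough to make proving about as cheap as testing?

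We show that it is not. For monotonicity and the Lipschitz property on the hypercube, any polynomial saving for the verifier costs the prover exponentially many queries. We also give protocols that match these bounds along the whole tradeoff.

### 1.1 Our Results

We start with the property for which the argument is most direct. A function on $\{0,1\}^d$ is *Lipschitz* if its values at adjacent points differ by at most 1. Jha and Raskhodnikova [JR13] introduced the testing problem, with applications to checking the sensitivity of an untrusted analyst's query in differential privacy. For constant proximity, its query complexity is $\Theta(d)$, as is that of real-valued monotonicity [JR13, BBM12, CS13].

**Theorem 1.1** (Query lower bound for proving the Lipschitz property)**.** *Let $d$ be large and $k\ge\log d$. Consider a proof system for the claim that $f:\{0,1\}^d\to\{0,1,2\}$ is Lipschitz, with proximity parameter $1/100$. Then one of the following holds:*

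- *The verifier makes $\Omega\big(d/(k\log^2d)\big)$ queries.*
- *The honest prover makes more than $2^k$ queries.*

*The same is true for monotonicity of functions $f:\{0,1\}^d\to\{0,\dots,d+2\}$.*

**Lower bound for Boolean monotonicity.** Our main result concerns monotonicity of Boolean functions [GGL+00], which Khot, Minzer and Safra [KMS18] showed to be testable with $\widetilde O(\sqrt d)$ queries.

**Theorem 1.2** (Query lower bound for proving monotonicity)**.** *There is a constant $\varepsilon_0>0$ for which the following holds. Let $d$ be large and $k\ge\log d$. Consider a proof system for the claim that $f:\{0,1\}^d\to\{0,1\}$ is monotone, with proximity parameter $\varepsilon_0$. Then one of the following holds:*

- *The verifier makes $\Omega\big(\sqrt d/(k\log^2d)\big)$ queries.*
- *The honest prover makes more than $2^k$ queries.*

**Matching proof systems.** Both theorems are tight up to powers of $\log d$.

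**Theorem 1.3.** *Fix a constant proximity parameter $\varepsilon>0$.*

1. *For every integer $1\le k\le\sqrt d$, Boolean monotonicity has a proof system whose verifier makes $O(\sqrt d\log d/k)$ queries and whose honest prover makes $2^{O(k\log^2d)}$ queries.*
2. *For every integer $1\le k\le d$, real-valued monotonicity and the Lipschitz property of $\{0,1,2\}$-valued functions have proof systems whose verifier makes $O(d/k)$ queries and whose honest prover makes $O(2^kd/k)$ queries.*

**Digesting the tradeoff.** Up to powers of $\log d$, the factor that the verifier saves over the tester is the *logarithm* of the prover's query complexity. A prover that is polynomially, or even quasi-polynomially, more expensive than the tester buys only a polylogarithmic saving. A saving of $d^\gamma$ costs $2^{\widetilde\Theta(d^\gamma)}$ queries. At the far end, a polylogarithmic verifier for Boolean monotonicity needs a prover with $2^{\widetilde\Theta(\sqrt d)}$ queries, a budget that suffices to learn the function [BT96].

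Note that the separation is between proving and testing, and these provers can still be sublinear in the input length $2^d$. Our bounds concern statistical soundness, and they do not determine the cost of polylogarithmic savings.

**Comparison to earlier bounds on the prover.** The closest work is [HR25], where the gap between proving and testing is polynomial. We take from it the plan of feeding the honest prover fabricated data with exactly the right distribution. Its implementation relabels samples, and does not apply when the data can be checked. Doubly-sublinear proofs for some distribution problems appear in [GR25, GHR25].

In the query model, the two parties together must make as many queries as a tester. Couteau, Melissaris and Paris [CMP26] give tight bounds of this kind for Hamming weight, and rule out doubly-sublinear proofs with perfect completeness for that problem. With two-sided error, we know of no earlier superpolynomial gap between proving and testing for any property of strings.

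**Other lower bounds for monotonicity.** A tester is a proof system with an idle prover, so Theorem 1.2 must in particular handle adaptive testers. For these, Chen, Chen, Cui, Pires and Stockwell [CCC+25] proved an $\Omega(d^{1/2-c})$ bound for every $c>0$, following [BB16, CWX17]. We do not use these bounds, but we borrow their use of Talagrand's random DNF [Tal96] as a selector. Exponential lower bounds for *non-adaptive tolerant* testing appear in [PRW22, CDL+24], which also separate selecting variables from a small block that carries the hardness. That task differs from ours, since an honest prover only has to succeed on functions that are exactly monotone.

## 2 Technical Overview

We first describe the proof of Theorem 1.1. Throughout, $s$ and $t$ bound the queries of the verifier and of the honest prover.

**What a cheating prover needs.** The cheating prover holds a function $g$ that is far from Lipschitz. It runs the honest prover and invents answers to its queries. The answers must look like a Lipschitz function, and they must agree with $g$ wherever the verifier secretly checks. No fixed Lipschitz function can serve, since it would disagree with $g$ at a random point with constant probability. The fake function must therefore be built online, in response to the queries.

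**The hard instance.** We draw a Gaussian field $F$ on the cube whose correlations decay over distance about $\log d$. Rounding it gives a Lipschitz function $f$. To obtain $g$, we choose a secret direction $i$, and use two independent copies of $f$ on the halves $x_i=0$ and $x_i=1$. A constant fraction of the edges in direction $i$ are then violated.

The field is a weighted sum of independent Gaussians, each attached to a subcube, which we call a *seed*. Each seed has two values, one for each half of $g$.

**The cheating strategy.** The first time a query touches a seed, the cheating prover picks one of its two values and keeps that choice forever. It picks without looking at the values, so the honest prover sees a correctly distributed field.

The natural choice is the half containing the query. This choice is wrong for a later point $x$ if the first query to touch the seed differs from $x$ in coordinate $i$. But a random seed of $x$ contains any given distant point with exponentially small probability. With only $t$ queries, the first to touch it is typically within distance $\log t\cdot\mathrm{polylog}(d)$ of $x$. So only that many of the $d$ directions are dangerous for $x$. This is the source of the tradeoff.

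**The verifier notices nothing.** Three further steps are needed.

1. The fraction of wrong seeds must be tiny. We form each seed by intersecting $O(\log d)$ larger subcubes, and choose its value by a majority vote among them.
2. Adaptive queries might give a tiny set of wrong seeds a large total value. A seed's side is chosen before the honest prover learns anything about its value, so a martingale bound rules this out, with no dependence on $t$.
3. The verifier's hidden queries can influence its messages, and hence the choices of sides. We handle this circularity by comparing the honest and cheating executions one transcript at a time.

### 2.1 Extending the Lower Bound to Boolean Functions

Thresholding the hard instance on $m$ variables gives a Boolean monotonicity problem on the two middle layers. These layers hold only a $\Theta(1/\sqrt m)$ fraction of the cube, so we must increase the distance. We take $m$ blocks of $m$ variables. A random DNF over the weights of the blocks selects, on a constant fraction of inputs, a single block that lies in its middle layers. We apply the hard function to that block. The construction preserves monotonicity, each query reads at most one value of the hard function, and $m=\sqrt d$.

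### 2.2 The Matching Proof System

The verifier reveals a chain of random subcubes around a secret point $x$. The first has dimension about $k\sqrt d$, and the dimension halves in each round until a single edge remains. In each round the prover may commit to the values of some points and defer the rest. Smoothing a monotone function downwards and upwards gives lower and upper bounds on it that have low-degree approximations. With these, the honest prover defers only an $O(2^{-j})$ fraction of the points beyond round $j$. The verifier can thus afford to check late commitments $2^j$ times more often. This offsets the advantage that a cheating prover gains by waiting.

## 3 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $\log$ is in base 2. For $x\in\{0,1\}^d$, let $|x|$ be its Hamming weight, and let $\Gamma(x)$ consist of $x$ and its $d$ neighbors. An *$i$-edge* is a pair $(x,x+e_i)$ with $x_i=0$. A function is *monotone* if $x\le y$ coordinatewise implies $f(x)\le f(y)$.

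We write $\mathrm{dist}(f,g)$ for the fraction of points on which $f$ and $g$ differ. A function is *$\varepsilon$-far* from a property if it is at distance at least $\varepsilon$ from all its members. We write $\varepsilon(f)$ for the distance of $f$ from monotonicity.

**Definition 3.1** (Proof system)**.** *An $(s,t)$-proof system for a promise problem $(\mathtt{YES},\mathtt{NO})$ is a pair of randomized interactive strategies $(P,V)$ with oracle access to a function $f$. The verifier $V$ makes at most $s$ queries, which are hidden from the prover, and the honest prover $P$ makes at most $t$ queries.*

- ***Completeness:*** *if $f\in\mathtt{YES}$, then $V$ accepts with probability at least $2/3$ when interacting with $P$.*
- ***Soundness:*** *if $f\in\mathtt{NO}$, then for every strategy $P^*$, which may depend on $f$, the verifier accepts with probability at most $1/3$.*

*For a property with proximity parameter $\varepsilon$, the set $\mathtt{NO}$ consists of the $\varepsilon$-far functions.*

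We assume that every execution terminates, and that the query bounds hold whatever messages and oracle answers the parties receive. The latter is without loss of generality, since a party that is about to exceed its bound can abort.

A *one-query reduction* maps yes-instances to yes-instances and no-instances to no-instances, so that each value of the new function can be computed with at most one query to the old one. Since both parties can emulate their oracles, it turns an $(s,t)$-proof system for the new problem into one for the old problem.

## 4 Formal Proof: Query Lower Bound for the Honest Prover

All our lower bounds follow from a single promise problem.

**Definition 4.1.** *An $i$-edge $(x,x')$ is* central *if $|x|=\lfloor d/2\rfloor$. It is a* drop *of $g$ if $g(x)=2$ and $g(x')=0$. The instances of $\mathtt{DROP}_d$ are functions $\{0,1\}^d\to\{0,1,2\}$.*

- *The yes-instances are the Lipschitz functions.*
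- *The no-instances are the functions for which, for some $i$, at least $1/50$ of the $i$-edges and at least $1/50$ of the central $i$-edges are drops.*

**Theorem 4.2** (Main technical theorem)**.** *For large $d$, every $(s,t)$-proof system for $\mathtt{DROP}_d$ satisfies $s\cdot\log(t+d)=\Omega(d/\log^2d)$.*

Fix such a system $(P,V)$. We may assume $s\le d$. Let $r$ be the least odd integer that is at least $10\log d$, and set
$$p=\frac1{32\,r\ln d},\qquad \delta=d^{-10},\qquad\lambda=d^{-4},\qquad T=(t+d)(d+1).$$

**The random field.** Let $\mu$ be the distribution on sets $S\subseteq[d]$ that includes each coordinate independently with probability $p$. A *cell* is a pair $(S,a)$ with $a\in\{0,1\}^S$, and it *contains* the points $x$ with $x_S=a$. A *seed* is an $r$-tuple of cells $z=((S_1,a_1),\dots,(S_r,a_r))$. It contains the points that lie in all its cells, and its *weight* is $w(z)=\prod_j\mu(S_j)$. The seeds containing any given point have total weight 1.

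Let $\xi=(\xi_z)$ be independent standard Gaussians, one for each seed, and define
$$F_\xi(x)=\sum_{z\ni x}\sqrt{w(z)}\,\xi_z .$$
Each $F_\xi(x)$ is a standard Gaussian. The values at two points at distance $j$ have covariance $(1-p)^{rj}$.

Let $\zeta=(\zeta_y)_{y\in\{0,1\}^d}$ be independent logistic variables, with $\Pr[\zeta_y\le u]=1/(1+e^{-du})$. The density at $u$ is $d\cdot\Pr[\zeta_y\le u]\Pr[\zeta_y>u]$. Hence, for every $u$,
$$\Pr[\zeta_y\le u+\lambda\mid\zeta_y>u]\le d\lambda,\qquad\Pr[\zeta_y\ge u-\lambda\mid\zeta_y\le u]\le d\lambda.\tag{1}$$

**The instances.** Suppressing $\zeta$ in the notation, define
$$b_\xi(y)=\mathbf 1[F_\xi(y)+\zeta_y>0],\qquad f_\xi(x)=b_\xi(x)+\min_{y\in\Gamma(x)}b_\xi(y).$$
If $f_\xi(x)=2$, then $f_\xi\ge1$ at every neighbor of $x$. So $f_\xi$ is always Lipschitz.

For the no-instance, draw a uniform $i\in[d]$, two independent Gaussian families $\xi^0,\xi^1$, and a single $\zeta$. Set
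$$g(x)=f_{\xi^{x_i}}(x).\tag{2}$$

**Claim 4.3.** *With probability $1-o(1)$, the function $g$ is a no-instance.*

*Proof.* Fix $i$. Let $E$ be either the set of all $i$-edges or the set of central ones. In both cases $|E|\ge2^d/d$.

Call $(x,x')\in E$ *separated* if $F_{\xi^0}(x)>1$ and $F_{\xi^1}(x')<-1$. This has probability $\Pr[\mathcal N(0,1)>1]^2>1/40$. If the lower endpoints of two edges are at distance at least $d/4$, the corresponding Gaussians have correlation at most $e^{-prd/4}=o(1)$. The two indicators of being separated then have covariance $o(1)$, uniformly over such pairs. A ball of radius $d/4$ has at most $2^de^{-d/8}=o(|E|)$ points. By Chebyshev's inequality, with probability $1-o(1)$ at least $1/40$ of $E$ is separated.

Call an edge *irregular* if, for some endpoint $v$, some $y\in\Gamma(v)$ and some $c\in\{0,1\}$, either $|F_{\xi^c}(y)-F_{\xi^c}(v)|>1/2$ or $|\zeta_y|>1/2$. Each such difference has variance at most $2pr$, so it exceeds $1/2$ in absolute value with probability at most $2e^{-1/(16pr)}=2/d^2$. Also $\Pr[|\zeta_y|>1/2]\le2e^{-d/2}$. An edge is thus irregular with probability $O(1/d)$. By Markov's inequality, with probability $1-o(1)$ at most $1/200$ of $E$ is irregular.

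A separated edge that is not irregular is a drop, and $1/40-1/200=1/50$. □

**Owners and sides.** Given a list of points, the *owner* of a cell is the first listed point that it contains. If a seed $z$ contains a listed point, then all its $r$ cells have owners. Its *side* $\sigma(z)\in\{0,1\}$ is then the majority of the $i$-th bits of these owners. Appending points to the list never changes an owner or a side that is already defined.

> **Strategy 4.4: The Cheating Prover $P^*$**
>
> **Input:** the tuple $(i,\xi^0,\xi^1,\zeta)$ that defines $g$.
>
> Start with an empty list. Run $P$, relaying its messages to and from $V$. When $P$ queries a point $x$:
>
> 1. Append the points of $\Gamma(x)$ to the list, in lexicographic order.
> 2. For each seed $z$ that contains a point of $\Gamma(x)$, set $\xi^*_z=\xi_z^{\sigma(z)}$.
> 3. Answer with $f_{\xi^*}(x)$, which depends only on these seeds and on $\zeta$.

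The *cheating execution* is the interaction of $P^*$ with $V$ on input $g$. We analyze it through a second experiment.

**The honest experiment.** Independently draw $i$, $\zeta$, the coins $\omega$ of both parties, and two Gaussian families $\xi,\xi'$. Run $(P,V)$ on $f_\xi$. The *record* $\tau$ consists of the oracle answers received by the two parties. Together with $\omega$, it determines the execution.

The *completed list* consists of $\Gamma(x)$ for each query $x$ of $P$, in order, followed by $\Gamma(x)$ for each query $x$ of $V$. Its length is at most $T$. Let $\sigma_\tau$ be the resulting sides, with $\sigma_\tau(z)=0$ for seeds that contain no listed point. Define $(\xi^0,\xi^1)=\Psi_\tau(\xi,\xi')$ by
$$\xi_z^{\sigma_\tau(z)}=\xi_z,\qquad\xi_z^{1-\sigma_\tau(z)}=\xi'_z,$$
and define $g$ from these families by (2). Let $\mathtt{Agree}$ be the event that $g(x)=f_\xi(x)$ for every query $x$ of $V$.

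**Claim 4.5.** *The acceptance probability of the cheating execution is at least the probability, in the honest experiment, that $V$ accepts and $\mathtt{Agree}$ holds.*

*Proof.* Fix $i,\zeta,\omega$. There are finitely many records. For a record $\tau$, let $E_\tau$ be the set of pairs $(\xi,\xi')$ for which the honest experiment has record $\tau$ and $\mathtt{Agree}$ holds.

Let $(\xi,\xi')\in E_\tau$. We show by induction that the cheating execution on $\Psi_\tau(\xi,\xi')$ also has record $\tau$. Suppose that the two executions coincide up to some query $x$.

- If $x$ is a query of $P$, the list held by $P^*$ is a prefix of the completed list. So $P^*$ uses the sides $\sigma_\tau$, sets $\xi^*_z=\xi_z$, and answers $f_\xi(x)$.
- If $x$ is a query of $V$, the answer is $g(x)$, which equals $f_\xi(x)$ by $\mathtt{Agree}$.

For fixed $\tau$, the map $\Psi_\tau$ permutes independent standard Gaussians, so it preserves measure. The cheating execution therefore has record $\tau$ with probability at least $\Pr[\Psi_\tau(E_\tau)]=\Pr[E_\tau]$. Sum over the accepting records, and average over $i,\zeta,\omega$. □

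The next three claims refer to the honest experiment. For a listed point $y$ and $c\in\{0,1\}$, define
$$W(y,c)=\sum_{z\ni y,\ \sigma_\tau(z)\ne c}w(z),$$
$$\Delta(y,c)=F_{\xi^c}(y)-F_\xi(y)=\sum_{z\ni y,\ \sigma_\tau(z)\ne c}\sqrt{w(z)}\,(\xi'_z-\xi_z).$$

**Claim 4.6** (Few seeds are on the wrong side)**.** *With probability at least $1-\frac{32s(\ln T+1)}{pd}$, we have $W(y,x_i)\le\delta$ for every query $x$ of $V$ and every $y\in\Gamma(x)$.*

*Proof.* The execution, the completed list and the owners do not depend on $i$. Fix them, and fix a query $x$ of $V$. For $S\sim\mu$, let $o_S$ be the owner of the cell $(S,x_S)$. Let $\alpha_i$ be the probability that $o_S$ differs from $x$ in coordinate $i$.

A listed point at distance at least $j$ from $x$ lies in this cell with probability at most $(1-p)^j$. By a union bound over the list,
$$\sum_{i=1}^d\alpha_i=\mathbb E_S\,|o_S\oplus x|\le\sum_{j\ge1}\min\{1,Te^{-pj}\}\le\frac{\ln T+1}p.$$
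So at most $32(\ln T+1)/p$ directions have $\alpha_i>1/32$.

Let $i$ be any other direction, and let $y\in\Gamma(x)$. The cells $(S,y_S)$ and $(S,x_S)$ are equal except with probability at most $p\le1/32$. Hence the owner of $(S,y_S)$ has $i$-th bit different from $x_i$ with probability at most $1/16$. A seed containing $y$, drawn according to $w$, consists of $r$ independent cells of this form. Therefore
$$W(y,x_i)\le2^r\cdot16^{-r/2}=2^{-r}\le\delta.$$
A union bound over the queries of $V$ completes the proof. □

**Claim 4.7** (Wrong seeds have little effect)**.** *With probability $1-o(1)$, for every listed $y$ and every $c$, if $W(y,c)\le\delta$ then $|\Delta(y,c)|<\lambda$.*

*Proof.* Fix $i,\zeta,\omega$. For $a\in\{0,1,2\}^s$, the *$a$-execution* answers the queries of $P$ by $f_\xi$, and answers the $j$-th query of $V$ by $a_j$. Define its completed list, its sides, $W$ and $\Delta$ as above. For every $\xi$, the honest execution is one of the $a$-executions. It thus suffices to bound the failure probability for fixed $(a,y,c)$, and take a union bound.

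Build the completed list of the $a$-execution one point at a time. After appending a point, expose the pairs $(\xi_z,\xi'_z)$, one by one, for all unexposed seeds $z$ that contain it. Since the answers to $V$ are fixed, each new point is determined by the values already exposed. Consequently, both the next seed $z$ and its side are determined before $(\xi_z,\xi'_z)$ is exposed. Given the past, $\xi'_z-\xi_z$ is distributed as $\mathcal N(0,2)$.

Let $\Delta_n$ and $W_n$ be the sums defining $\Delta(y,c)$ and $W(y,c)$, restricted to the first $n$ exposed seeds. For every real $\theta$, the process $\exp(\theta\Delta_n-\theta^2W_n)$ is then a martingale with mean 1 and boundedly many steps. If $y$ is listed, the final sums are $\Delta(y,c)$ and $W(y,c)$. Markov's inequality with $\theta=\pm\lambda/(2\delta)$ gives
$$\Pr\big[y\text{ is listed},\ W(y,c)\le\delta,\ |\Delta(y,c)|\ge\lambda\big]\le2e^{-\lambda^2/(4\delta)}=2e^{-d^2/4}.$$
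There are at most $3^d\cdot2^{d+1}$ triples $(a,y,c)$. □

**Claim 4.8** (The verifier misses the threshold)**.** *With probability $1-O(1/d)$, we have $|F_\xi(y)+\zeta_y|>\lambda$ for every query $x$ of $V$ and every $y\in\Gamma(x)$.*

*Proof.* Condition on $\omega$, on $\xi$, and on the entire function $b_\xi$. This fixes the queries of $V$. Each $\zeta_y$ is now a logistic variable conditioned only on lying on a given side of $-F_\xi(y)$. By (1), it is within $\lambda$ of that value with probability at most $d\lambda$. The total failure probability is at most $s(d+1)\cdot d\lambda=O(1/d)$. □

*Proof of Theorem 4.2.* Suppose that the events of Claims 4.6–4.8 all hold. Let $x$ be a query of $V$, and let $y\in\Gamma(x)$. Then $|\Delta(y,x_i)|<\lambda<|F_\xi(y)+\zeta_y|$, so $b_{\xi^{x_i}}(y)=b_\xi(y)$. Hence $g(x)=f_\xi(x)$, and $\mathtt{Agree}$ holds.

Since $f_\xi$ is Lipschitz, completeness and Claim 4.5 show that the cheating execution accepts with probability at least
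$$\frac23-\frac{32s(\ln T+1)}{pd}-o(1).$$
By soundness and Claim 4.3, this probability is at most $1/3+o(1)$. So $s(\ln T+1)\ge pd/100$ for large $d$. Finally, $p=\Theta(1/\log^2d)$ and $\ln T=O(\log(t+d))$. □

### 4.1 Reductions to the Natural Properties

**Proving Theorem 1.1.** A no-instance of $\mathtt{DROP}_d$ has at least $2^d/100$ vertex-disjoint drops, so it is $1/100$-far from Lipschitz.

For monotonicity, map $g$ to the function $x\mapsto g(x)+|x|$. This function is monotone when $g$ is Lipschitz, and it decreases along every drop of $g$. So the map is a one-query reduction.

In both cases, if $t\le2^k$ then $\log(t+d)\le k+1$, and Theorem 4.2 gives the bound on $s$. □

**Claim 4.9.** *There is a constant $\varepsilon_0>0$ such that, for large $m$, there is a one-query reduction from $\mathtt{DROP}_m$ to Boolean monotonicity on $m^2$ variables with proximity parameter $\varepsilon_0$.*

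*Proof.* Let $h=\lfloor m/2\rfloor$ and $\ell=\lfloor\sqrt m\rfloor$. Call $u\in\{0,1\}^m$ *low* if $|u|<h$, *middle* if $|u|\in\{h,h+1\}$, and *high* otherwise. Given $g$, define on the middle strings
$$\varphi(u)=\mathbf 1\big[g(u)+|u|\ge h+2\big].$$
If $g$ is Lipschitz, then $\varphi$ is monotone. Along every central drop of $g$, the function $\varphi$ decreases from 1 to 0.

Write an input as $m$ blocks, $x=(u_1,\dots,u_m)$. A *term* is a tuple in $[m]^\ell$, whose entries point to blocks. It is *active* at $x$ if no entry points to a low block and at most one entry points to a middle block. An active term is *critical* if exactly one entry points to a middle block. Given a list of $2^\ell$ terms, chosen below independently of $g$, define $g^*$ as follows:

1. If no term in the list is active, then $g^*(x)=0$.
2. If exactly one term in the list is active, and it is critical with middle block $u_a$, then $g^*(x)=\varphi(u_a)$.
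3. Otherwise $g^*(x)=1$.

Computing $g^*(x)$ takes at most one query to $g$.

*Yes-instances.* Let $g$ be Lipschitz, let $x\le x'$, and suppose $g^*(x)=1$. Some term is active at $x$, and every term active at $x$ is active at $x'$. So $x'$ is not in case 1, and in case 3 there is nothing to prove.

Suppose $x'$ is in case 2, with middle block $u'_a$. Its active term is then also the only active term at $x$. The block $u_a$ is not low, because that term is active at $x$. It is not high, because $u_a\le u'_a$. So $x$ is in case 2 with the same $a$, and $g^*(x')=\varphi(u'_a)\ge\varphi(u_a)=1$.

*Choosing the terms.* Let $U$ be the set of inputs in case 2. A uniform block is middle with probability $\gamma=(2+o(1))\sqrt{2/(\pi m)}\approx1.6/\sqrt m$. It is high with probability between $1/2-\gamma$ and $1/2$. Let $\alpha$ and $\beta$ be the fractions of high and middle blocks of $x$. By Chebyshev's inequality, at least half of all $x$ satisfy
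$$|\alpha-1/2|\le3/\sqrt m,\qquad1/\sqrt m\le\beta\le2/\sqrt m.$$
Fix such an $x$, and choose the terms independently and uniformly. A term is critical with probability $q_1=\ell\beta\alpha^{\ell-1}=\Theta(2^{-\ell})$, and active with probability $q_2=q_1+\alpha^\ell=\Theta(2^{-\ell})$. Thus
$$\Pr[x\in U]=2^\ell q_1(1-q_2)^{2^\ell-1}=\Omega(1).$$
By averaging, we can fix a list for which $U$ has density at least some absolute constant $c_0>0$.

*No-instances.* The number of central $i$-edges is $\binom{m-1}h\ge\frac12\binom mh$, which is at least a quarter of the number of middle strings. So $\varphi$ has a set of vertex-disjoint violated edges whose size is at least $1/200$ of the number of middle strings.

Membership in $U$, and the index $a$, depend only on which blocks are low, middle and high. Hence $U$ is partitioned into sets in which $u_a$ ranges over all middle strings and the other blocks are fixed. On each of these sets $g^*$ is a copy of $\varphi$. Therefore $g^*$ has at least $|U|/200$ vertex-disjoint violated edges, and we can take $\varepsilon_0=c_0/200$. □

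**Proving Theorem 1.2.** Apply Claim 4.9 with $m=\lfloor\sqrt d\rfloor$, and add $d-m^2$ dummy variables, which preserves the distance from monotonicity. Theorem 4.2 gives $s\log(t+d)=\Omega(\sqrt d/\log^2d)$. If $t\le2^k$, the stated bound on $s$ follows. □

## 5 Formal Proof: A Matching Proof System for Boolean Monotonicity

We prove the first part of Theorem 1.3 here, and the second in Appendix A. The soundness analysis uses the sorting operator of [GGL+00].

Fix an ordering of the coordinates. Let $u$ be a Boolean function on a subcube $Q$. The operator $\mathrm{Sort}_i$ replaces the two values on each $i$-edge by their minimum and maximum, in that order. Let $\mathrm{Sort}$ apply $\mathrm{Sort}_i$ for all free coordinates of $Q$, in order. Define $\Phi(u)=\mathrm{dist}(u,\mathrm{Sort}\,u)$.

**Claim 5.1.** *For Boolean functions $u,v$ on $Q$:*

1. *$|\Phi(u)-\Phi(v)|\le2\,\mathrm{dist}(u,v)$.*
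2. *$\varepsilon(u)\le\Phi(u)\le2\varepsilon(u)$.*
3. *If the free coordinates are split into consecutive intervals $I_1,\dots,I_n$, then $\Phi(u)\le\sum_j\mathbb E\,\Phi(u|_{Q'_j})$, where $Q'_j$ is a uniform subcube of $Q$ with free set $I_j$.*

*Proof.* Sorting two pairs of bits does not increase their Hamming distance. So no $\mathrm{Sort}_i$ increases distances, which gives item 1.

Since minimum and maximum preserve order, $\mathrm{Sort}_i$ preserves monotonicity in the other directions. Hence $\mathrm{Sort}\,u$ is monotone. Also $\Phi$ vanishes on monotone functions. Together with item 1, this gives item 2.

For item 3, let $M_j$ sort the coordinates of $I_j$. Then
$$\Phi(u)\le\sum_j\mathrm{dist}(M_n\cdots M_{j+1}M_ju,\ M_n\cdots M_{j+1}u)\le\sum_j\mathrm{dist}(M_ju,u),$$
and the $j$-th summand on the right equals $\mathbb E\,\Phi(u|_{Q'_j})$. □

By adding dummy variables, assume that $d$ is a power of two. Let $D=2^J$ be the largest power of two that is at most $k\sqrt d$. Set
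$$R=\lceil6d/\varepsilon\rceil,\qquad s=\lceil10R(1+10J)/D\rceil=O(\sqrt d\log d/k).$$

> **Protocol 5.2: Commit or Defer**
>
> Repeat the following $R$ times, sequentially.
>
> 1. **Choosing the subcubes.** The verifier privately draws a uniform point $x$ and a uniform ordering of $[d]$. It splits the ordering into $d/D$ consecutive intervals of length $D$, and lets $B_0$ be a random one. For $j=1,\dots,J$, it lets $B_j$ be the first or second half of $B_{j-1}$, at random. Let $Q_j$ be the subcube through $x$ with free set $B_j$.
> 2. **Labeling.** In round $j=0,\dots,J$, the verifier sends $Q_j$. The prover assigns bits to any subset of the still unlabeled points of $Q_j$.
> 3. **Checking the edge.** The verifier rejects unless both points of the edge $Q_J$ are labeled, and their labels are monotone.
> 4. **Checking the value.** If $x$ was labeled in round $j$, then with probability $2^j/D$ the verifier queries $f(x)$, and rejects if the label is wrong.
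>
> The verifier also rejects if it is about to exceed $s$ queries. Otherwise it accepts.

**Claim 5.3** (The protocol is sound)**.** *If $f$ is $\varepsilon$-far from monotone, the verifier accepts with probability less than $1/3$.*

*Proof.* Ignore the query limit, which only adds rejections. Consider one repetition, and fix the earlier history, the prover's coins and the ordering.

Let $u_j:Q_j\to\{0,1\}$ equal the label on points labeled by the end of round $j$, and equal $f$ elsewhere. Let $u_{-1}=f$. Let $e_j$ be the probability that $x$ receives a wrong label in round $j$. Given $Q_0,\dots,Q_j$, the point $x$ is uniform in $Q_j$, so $e_j=\mathbb E\,\mathrm{dist}(u_j,u_{j-1}|_{Q_j})$.

Write $a_j=\mathbb E\,\Phi(u_j)$. Claim 5.1 gives
$$\varepsilon\le\Phi(f)\le\frac dD\,\mathbb E\,\Phi(f|_{Q_0})\le\frac dD(2e_0+a_0),$$
and, for $1\le j\le J$,
$$a_{j-1}\le2\,\mathbb E\,\Phi(u_{j-1}|_{Q_j})\le2(2e_j+a_j).$$
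Combining these inequalities and using $D=2^J$,
$$\frac\varepsilon d\le2\sum_{j=0}^J\frac{2^j}De_j+a_J.$$
The sum is the probability that the check in Step 4 fails. The term $a_J$ is the probability that $u_J$ is not monotone on the edge $Q_J$, in which case the check in Step 3 fails. So each repetition rejects with probability at least $\varepsilon/(3d)$. The verifier accepts with probability at most $e^{-2}$. □

**The honest prover.** Set $q=1/(2k)$ and $\theta=1/(1000Rd)$. For $y\in Q_j$, let $A_j^-(y)$ be the expected value of $f$ after each coordinate in $B_j$ is independently reset to 0 with probability $q$. Define $A_j^+(y)$ in the same way, resetting to 1. If $f$ is monotone, then
$$0\le A_j^-\le f\le A_j^+\le1.\tag{3}$$
The prover estimates these functions by the low-degree algorithm of [LMN93].

**Claim 5.4.** *Given $Q_j$, one can use $2^{O(k\log^2d)}$ queries to compute random functions $\widetilde A_j^\pm$ with $\mathbb E\,(\widetilde A_j^\pm(y)-A_j^\pm(y))^2\le\theta$, where $y$ is an independent uniform point of $Q_j$.*

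*Proof.* We treat $A=A_j^-$, the other case being symmetric. Let $y$ be uniform in $Q_j$, and let $y'$ be the point after resetting. For $S\subseteq B_j$,
$$\widehat A(S)=\mathbb E\Big[f(y')\prod_{l\in S}(2y_l-1)\Big]=\mathbb E\Big[f(y')\prod_{l\in S}\psi_l\Big],\qquad\text{where }\psi_l=\mathbb E[2y_l-1\mid y'_l].$$
The variables $\psi_l$ are independent, with mean 0 and variance $\frac{1-q}{1+q}\le e^{-q}$. Bessel's inequality gives $\sum_Se^{q|S|}\widehat A(S)^2\le1$. So the Fourier weight above degree $K=\lceil\ln(2/\theta)/q\rceil=O(k\log d)$ is at most $\theta/2$.

There are at most $(d+1)^K$ other coefficients. Estimate them by averaging the first expression over $n=\lceil2(d+1)^K/\theta\rceil$ independent pairs $(y,y')$. Each estimate is unbiased and has variance at most $1/n$. The claim follows from Parseval's identity. □

**Claim 5.5.** *Over the verifier's choices, $\mathbb E[A_j^+(x)-A_j^-(x)]\le2^{-j}$.*

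*Proof.* Setting a random coordinate of a uniform $n$-bit string to 1 gives the distribution with density $2|y|/n$. Its total variation distance from uniform is at most $1/(2\sqrt n)$. Now set $a$ distinct random coordinates of a uniform $d$-bit string to 1, one after another. By the triangle inequality, the distribution moves by at most
$$\sum_{n=d-a+1}^d\frac1{2\sqrt n}\le\sqrt d-\sqrt{d-a}\le\frac a{\sqrt d}.$$
In the definition of $A_j^+(x)$, the set of reset coordinates is independent of $x$, and is uniform given its size. Its expected size is $q|B_j|\le2^{-j}\sqrt d/2$. Hence $\mathbb E[A_j^+(x)-f(x)]\le2^{-j}/2$. The same bound holds for $\mathbb E[f(x)-A_j^-(x)]$. □

In round $j<J$, the honest prover computes fresh estimates. It gives an unlabeled point $y$ the label 1 if $\widetilde A_j^-(y)\ge1/2$. Failing that, it gives the label 0 if $\widetilde A_j^+(y)\le1/2$, and otherwise it defers. In round $J$ it queries the remaining points of $Q_J$ and labels them correctly. Over all repetitions it makes $2^{O(k\log^2d)}$ queries.

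**Claim 5.6** (The protocol is complete)**.** *If $f$ is monotone, the verifier accepts with probability at least $2/3$.*

*Proof.* Call a point *accurate* in round $j<J$ if both estimates at that point are within $1/4$ of the truth. Given $Q_j$, both $x$ and the other point of $Q_J$ are uniform in $Q_j$ and independent of the estimates. Each is therefore inaccurate with probability at most $32\theta$.

An accurate point that is labeled 1 has $A_j^->0$, and one that is labeled 0 has $A_j^+<1$. By (3), its label is correct. So the probability that Step 3 or Step 4 ever rejects is at most $64RJ\theta<0.1$.

It remains to count queries. Suppose that $x$ is accurate in round $j$ and is still unlabeled after it. Then $A_j^-(x)<3/4$ and $A_j^+(x)>1/4$. By (3), either $A_j^-(x)=0$ or $A_j^+(x)=1$. In both cases $A_j^+(x)-A_j^-(x)>1/4$. By Claim 5.5 and Markov's inequality,
$$\Pr[x\text{ is unlabeled after round }j]\le4\cdot2^{-j}+32\theta\le5\cdot2^{-j}.$$
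A repetition thus makes a query with probability at most
$$\frac1D\Big(1+\sum_{j=1}^J2^j\cdot5\cdot2^{-(j-1)}\Big)=\frac{1+10J}D.$$
By Markov's inequality, the limit $s$ is exceeded with probability at most $0.1$. □

Claims 5.3 and 5.6 prove the first part of Theorem 1.3.

## A Matching Proof Systems for Larger Ranges

We prove the second part of Theorem 1.3. By adding dummy variables, assume that $k$ divides $d$. Split $[d]$ into $d/k$ consecutive intervals of length $k$.

**The protocol.** The verifier draws a uniform point $x$ and a uniform interval $B$, and sends the subcube through $x$ with free set $B$. The prover returns the table of $f$ on this subcube. The verifier checks that the table has the property, and that it agrees with $f$ at $x$. This is repeated $\lceil8d/(\varepsilon k)\rceil$ times, sequentially. Completeness and the query bounds are immediate.

Let $\varepsilon_B(f)$ be the average distance of $f|_Q$ from the property, over the subcubes $Q$ with free set $B$. A repetition rejects with probability at least $\frac kd\sum_B\varepsilon_B(f)$. For soundness, it therefore suffices to show that $\sum_B\varepsilon_B(f)\ge\varepsilon/4$ whenever $f$ is $\varepsilon$-far.

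**The Lipschitz property.** Take a maximal matching among the edges whose values are 0 and 2. Changing all matched points to 1 makes $f$ Lipschitz, so the matching has at least $\varepsilon2^{d-1}$ edges. Each edge lies in a subcube for exactly one interval, and any Lipschitz table for that subcube differs from $f$ at one of its endpoints. Hence $\sum_B\varepsilon_B(f)\ge\varepsilon/2$.

**Real-valued monotonicity.** We use the Boolean decomposition of Black, Kalemaj and Raskhodnikova. A directed edge $(x,y)$ is *violated* by $f$ if $f(x)>f(y)$.

**Theorem A.1** (Theorem 1.3 in [BKR24])**.** *Let $f$ be a non-monotone real-valued function on a directed acyclic graph $G$. There are Boolean functions $f_1,\dots,f_n$ on $G$, and vertex-disjoint subgraphs $H_1,\dots,H_n$, such that $2\sum_a\varepsilon(f_a)\ge\varepsilon(f)$, and every edge violated by $f_a$ lies in $H_a$ and is violated by $f$.*

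Let $G$ have an edge from $x$ to $y$ whenever $x<y$ and the two points differ only inside a single interval. The partial order defined by $G$ is that of the hypercube. Apply Theorem A.1 to $G$.

Fix an interval $B$, and choose a nearest monotone table on each subcube with free set $B$. Let $C$ be the set of points where these tables differ from $f$, so that $|C|=\varepsilon_B(f)2^d$. The set $C$ meets every pair that lies in one of these subcubes and is violated by $f$. Hence $C\cap V(H_a)$ meets every such pair violated by $f_a$.

A partial Boolean function with no violated pair extends to a monotone function. So $f_a$ can be made monotone on all these subcubes by changing it only on $C\cap V(H_a)$. As the subgraphs are disjoint, $\sum_a\varepsilon_B(f_a)\le\varepsilon_B(f)$.

Finally, items 2 and 3 of Claim 5.1 give $\sum_B\varepsilon_B(f_a)\ge\varepsilon(f_a)/2$. Therefore
$$\sum_B\varepsilon_B(f)\ge\frac12\sum_a\varepsilon(f_a)\ge\frac\varepsilon4.\qquad\square$$
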